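# Selective pricing attains the bound of (k,2)-loop elimination in capacitated arc routing with fewer than 4^k labels per state

Claude

*Autonomous unpublished manuscript*

**Abstract.** Branch-and-price for the capacitated arc-routing problem (CARP) strengthens its linear relaxation by eliminating $k$-loops of services, while branching adds 2-loop constraints on a second set of tasks. Bode and Irnich (2014) solve the resulting pricing problem with at most $(k-1)!\,(k+1)!$ labels per state. We show that a valid bound of at least the same strength requires only single-exponentially many labels. Our algorithms are selective: they return a $(k,2)$-loop-free route that need not be the cheapest one, but costs no more than any feasible elementary route. With one sweep over the loads, $2\cdot 6.25^{k-1}$ labels per state suffice. For every fixed $\varepsilon>0$, the dependence of both labels and running time on $k$ can be lowered to $(2e+\varepsilon)^k$, where $2e<5.44$, at the price of a factor polylogarithmic in the network size. With repeated sweeps and a larger, still single-exponential time bound, $4\binom{2k-2}{k-1}$ labels suffice. This is optimal within a factor $2k$ among dominance rules that retain a $k$-loop-free substitute for every elementary completion.

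*Keywords:* Constrained shortest paths; Loop elimination; Selective pricing; Capacitated arc routing

## 1. Introduction

This paper continues the worst-case analysis of loop elimination by Irnich and Villeneuve (2006) and Bode and Irnich (2014). The former developed dominance rules for the shortest-path problem with resource constraints (SPPRC) and $k$-cycle elimination. The latter treated two task sets simultaneously, as the branching scheme of Bode and Irnich (2012) for the CARP requires. They proved that at most

$$\gamma(k_1,k_2)=(k_1+k_2-1)\,(k_1-1)!^2\,(k_2-1)!^2\binom{k_1+k_2-2}{k_1-1}$$

labels are needed per state, that is, per pair of node and load. For the CARP this gives $\gamma(k,2)=(k-1)!\,(k+1)!$. For one task set, Fluschnik, Kellerhals and Renken (2024) obtain $(e(k-1))^{k-1}$ labels in their study of locally rainbow walks. All these bounds grow like $k^{\Theta(k)}$. Such growth cannot be avoided if every loop-free completion must be preserved (Example 1).

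Column generation asks for less. Desaulniers, Pecin and Contardo (2019) observed that pricing may overlook non-elementary routes, provided that it finds a negative column whenever an elementary one exists. They call this *selective pricing*. They and Costa, Contardo, Desaulniers and Pecin (2020) demonstrate its computational value for $ng$-route relaxations. We show that for loop elimination it changes the worst-case order of growth.

Our tools come from the theory of representative families (Lovász, 1977; Alon, 1985; Marx, 2009; Fomin, Lokshtanov, Panolan and Saurabh, 2016). From Nederlof (2025) we take the idea of updating a product of separating families one factor at a time. Requiring distinctness only within adjacent blocks of a walk also occurs in a recent preprint on $k$-MST (arXiv:2612.22839).

The contribution has two parts.

1. We give two single-sweep algorithms for general $(k_1,k_2)$. The first lets tasks expire from the dominance test one by one, which yields the base $6.25$ (Theorem 1). The second also staggers the block boundaries of different tasks. It reaches the base $2e+\varepsilon$ for both labels and time, up to polylogarithmic factors (Theorem 2).
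2. For the CARP, we determine the number of labels needed when repeated sweeps are allowed, up to a factor $2k$. It is at most $4\binom{2k-2}{k-1}$ (Theorem 3). Under a weak assumption on the dominance rule, it is at least the $k$th Catalan number (Theorem 4).

None of our algorithms minimizes exactly over all loop-free routes. Each gives a valid column-generation bound at least as large as the one obtained from exact minimization.

Section 2 presents the algorithms and their analysis, Section 3 compares the bounds numerically, and Section 4 concludes. All proofs are in the Appendix.

## 2. Selective labeling algorithms for SPPRC with combined loop elimination

### 2.1. The pricing network

Let $G$ be a digraph with $n$ nodes and $m\ge2$ arcs, an origin, a destination and an integer capacity $C\ge1$. There are two task sets $\mathcal T^1,\mathcal T^2$, each of size at most $m$, and two kinds of arcs:

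- A *deadheading arc* has load zero, non-negative cost and no task.
- A *service arc* has positive integer load, arbitrary cost, and at most one task from each set.

Paths may repeat nodes and arcs. A *route* is a path from the origin to the destination with load at most $C$. A *label* represents a path from the origin, and its *state* consists of its end node and its load.

In the CARP, costs are reduced costs, $\mathcal T^1$ is the set of required edges, and $\mathcal T^2$ encodes the non-follower decisions. Arcs that stand for several consecutive services are subdivided. We write $D(n,m)=m+n\log n$ for the complexity of Dijkstra's algorithm. Arithmetic operations and table look-ups take unit time. All our algorithms are deterministic.

### 2.2. Task loops and selective pricing

A task sequence $w_1,\dots,w_L$ is *$k$-loop-free* if $w_i\ne w_j$ whenever $0<j-i<k$. A path is *$(k_1,k_2)$-loop-free* if its $\mathcal T^1$-sequence is $k_1$-loop-free and its $\mathcal T^2$-sequence is $k_2$-loop-free. Throughout, $k,k_1,k_2\ge2$. A route is *elementary* if it repeats no task of $\mathcal T^1$.

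**Example 1.** Suppose that there are exactly $k$ tasks, and that a path ends with $(a_1,\dots,a_{k-1})$. If $a_k$ is the remaining task, the only $k$-loop-free continuation by $k-1$ tasks is $(a_k,a_1,\dots,a_{k-2})$. Thus each of the $k!$ endings has a continuation that no other ending admits. Fluschnik et al. (2024) use the same rigidity in a hardness proof.

Every continuation in this example repeats tasks, so column generation has no need to protect it.

**Definition 1.** Call the $(2k_1-2,2k_2-2)$-loop-free routes *reference routes*. An algorithm is *$(k_1,k_2)$-selective* if it returns only $(k_1,k_2)$-loop-free routes and, whenever reference routes exist, returns a route that costs no more than any of them.

Let $LB(k_1,k_2)$ be the optimum of the linear master program over all $(k_1,k_2)$-loop-free routes.

**Proposition 1.** *Suppose that all route columns of a restricted master program with optimum $LB$ are $(k_1,k_2)$-loop-free. If a $(k_1,k_2)$-selective algorithm finds no route of negative reduced cost for an optimal dual solution, then*

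$$LB(k_1,k_2)\le LB\le LB(2k_1-2,2k_2-2).$$

For $k_2=2$ we have $2k_2-2=2$. Every elementary route that respects the branching decisions is then a reference route. Hence $LB$ is valid at the branch-and-bound node and is at least the bound of $(k_1,2)$-loop elimination.

### 2.3. Dominance rules in selective $(k_1,k_2)$-loop elimination

#### 2.3.1. Encoding conflicts with future tasks

We use two known tools. For the first, fix *size bounds* $(x_1,z_1),\dots,(x_c,z_c)$, and let each label carry task sets $X_1,\dots,X_c$ with $|X_i|\le x_i$. Deadheading leaves these sets unchanged. A label *avoids* a tuple $Z=(Z_1,\dots,Z_c)$ with $|Z_i|\le z_i$ if $X_i\cap Z_i=\emptyset$ for all $i$. The following is the weighted representative-family argument (see Fomin et al., 2016), adapted to Dijkstra's algorithm.

**Lemma 1.** *Let $\Lambda=\prod_i\binom{x_i+z_i}{x_i}$. Labels offered one at a time can be filtered into a list of at most $\Lambda$ labels with the following property: if an offered label avoids a tuple $Z$, then so does a listed label of no greater cost. An offer takes time polynomial in $\Lambda$ and $\sum_i(x_i+z_i)$.*

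*Given one such list per node, $O(\Lambda m)$ offers and $O(\Lambda D(n,m))$ further time suffice to **close** the lists, meaning that every listed label has been offered along every deadheading arc leaving its node.*

The second tool is the construction of lopsided universal sets by Fomin et al. (2016). For a universe of at most $m$ tasks and integers $x,z$, it gives a family $\mathcal F(x,z)$ of subsets with

$$|\mathcal F(x,z)|\le\binom{x+z}{x}2^{o(x+z)}\log m. \tag{1}$$

For all disjoint $X,Z$ with $|X|\le x$ and $|Z|\le z$, some *separator* $Y\in\mathcal F(x,z)$ satisfies $X\subseteq Y$ and $Y\cap Z=\emptyset$. The construction takes $O(m)$ times the right-hand side of (1). The original statement has $|X|=x$ and $|Z|=z$; adding $x+z$ dummy elements gives this form.

#### 2.3.2. Upper bound on the number of labels with expiring tasks

Consider one task set and put $r=k-1$. Cut the task sequence of a path into blocks of $r$ tasks. Its *phase* $j\in\{0,\dots,r-1\}$ is its number of tasks modulo $r$. Its label carries two sets:

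- $X^{\rm new}$, the last $j$ tasks, with size bounds $(j,2r-j)$;
- $X^{\rm old}$, the up to $r-j$ tasks before these, with size bounds $(r-j,r-j)$.

Thus $X^{\rm old}$ is tested against the rest of the current block, and $X^{\rm new}$ is also tested against the next block. A task leaves the test as soon as it can no longer cause a $k$-loop, even if the rest of its block remains.

**Example 2.** For $k=4$, a path with tasks $(a,b,c,d)$ has phase 1. The set $\{b,c\}$ is tested against the next two tasks and $\{d\}$ against the next five. Task $a$ has expired. The list for this phase holds at most $\binom42\binom61=36$ labels.

The algorithm keeps one list for each state and each pair of phases, using the two sets above for each task set. It starts from the empty path. For $q=0,\dots,C$, it closes the lists of load $q$ and then offers all $(k_1,k_2)$-loop-free extensions of their labels along service arcs, within the capacity. It returns a cheapest label at the destination. We call this order of processing a *single sweep*.

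**Theorem 1.** *Let*

$$\lambda(k)=\sum_{j=0}^{k-2}\binom{2k-2}{j}\binom{2k-2-2j}{k-1-j}.$$

*Then $\lambda(2)=2$ and $\lambda(k)\le 6.25^{k-1}$. The above algorithm is $(k_1,k_2)$-selective, keeps at most $\lambda(k_1)\lambda(k_2)$ labels per state, and runs in time $2^{O(k_1+k_2)}\,C\,D(n,m)$.*

#### 2.3.3. Upper bound on labels and time with staggered blocks

The terms of $\lambda(k)$ are very uneven. The largest is $6.25^{k+o(k)}$, whereas their geometric mean is $(2e)^{k+o(k)}$. To reach the mean, we use hashing to give different tasks different block boundaries. At any moment the tasks are then spread over all phases.

One hash function need not be balanced along the whole of a long route. We therefore let the boundaries drift slowly from one hash function to the next, so that a label has to remember only three of them. Dominance becomes a pairwise test: each label has a *signature*, consisting mainly of separators, and only a cheapest label per state and signature is kept. Appendix A.4 gives the construction.

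**Theorem 2.** *For every $\varepsilon>0$ there are a constant $c_\varepsilon$ and a single-sweep $(k_1,k_2)$-selective algorithm that keeps at most*

$$N=c_\varepsilon\,(2e+\varepsilon)^{k_1+k_2}(\log m)^{c_\varepsilon}$$

*labels per state and runs in time $O(N\,C\,D(n,m))$.*

### 2.4. The number of labels in the CARP pricing problem

Now let $k_1=k$, $k_2=2$ and $r=k-1$. As in the CARP, assume that every service arc carries a task of $\mathcal T^1$. The large lists of Theorem 1 occur inside blocks, where two blocks must be remembered together. We avoid this by treating one separator for the preceding block at a time.

Each state has two lists in the sense of Lemma 1. In both, a label carries its last $\mathcal T^2$-task, if any, with size bounds $(1,1)$.

- In the *permanent* list, the number of services is a multiple of $r$. A label carries its last block, initially empty, with size bounds $(r,r)$.
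- In the *temporary* list at *level* $j\in\{0,\dots,r\}$, a label carries the $j$ tasks added since its permanent predecessor, with size bounds $(j,2r-j)$.

We put the empty path into the permanent list of its state, call Solve$(\{0,\dots,C\})$, and return the cheapest route encountered.

**Algorithm 1.** Solve$(I)$, for an interval $I$ of loads.

1. If $I=\{q\}$, close the permanent lists of load $q$ and return.
2. Split $I$ into a lower half $I^-$ and an upper half $I^+$. Call Solve$(I^-)$.
3. For each $Y\in\mathcal F(r,r)$, work on the states with load in $I$ as follows.
   - (a) Empty the temporary lists and set their level to 0. Offer each permanent label with load in $I^-$ and last block contained in $Y$ to the temporary list of its state.
   - (b) For $j=1,\dots,r$, take the loads $q\in I$ in decreasing order. Empty the temporary lists of load $q$ and set their level to $j$. Offer to them all $(k,2)$-loop-free extensions of temporary labels that reach load $q$ by one service arc whose $\mathcal T^1$-task is outside $Y$. Close these lists.
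   - (c) Offer the temporary labels with load in $I^+$ to the permanent lists of their states.
4. Call Solve$(I^+)$.

**Theorem 3.** *If every service arc carries a task of $\mathcal T^1$, then Algorithm 1 is $(k,2)$-selective and never holds more than*

$$4\binom{2k-2}{k-1}<4^k$$

*labels per state, temporary labels included. It runs in time $2^{O(k)}\,C\,D(n,m)\log(2C)\log m$ and uses one table of $4^{k+o(k)}\log m$ separators.*

For the lower bound, consider a network without $\mathcal T^2$-tasks and the following condition on the set $\mathcal L$ of paths kept at a node $v$.

> (∗) If $(P,Q)$ is an elementary route in which $P$ ends at $v$ and has $k-1$ services, then some $P'\in\mathcal L$ costs no more than $P$ and makes $(P',Q)$ a $k$-loop-free route.

The dominance principle of Bode and Irnich (2014) implies (∗). So does its analogue for any class of routes between the elementary and the $k$-loop-free ones. The invariants proved in the Appendix show that our three algorithms also satisfy (∗). The condition concerns dominance only and does not cover pruning by completion bounds.

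**Theorem 4.** *For every $k\ge2$ there is a CARP pricing network on a path of $2k-2$ unit-demand edges, with a node $v$ at which every set satisfying (∗) contains at least*

$$\mathrm{Cat}_k=\frac1{k+1}\binom{2k}{k}$$

*paths of identical state. The label bound of Theorem 3 is at most $2k\cdot\mathrm{Cat}_k$.*

## 3. Numerical comparison of the bounds

Table 1 evaluates the worst-case formulas. We report no experiments. Theorem 2 is omitted because its constants are large and its interest is asymptotic.

**Table 1.** Labels per state for a bound at least as strong as that of $(k,2)$-loop elimination.

| $k$ | Bode and Irnich (exact pricing) | Theorem 1 (single sweep) | Theorem 3 (repeated sweeps) | Theorem 4 (lower bound) |
|---|---|---|---|---|
| 3 | 48 | 28 | 24 | 5 |
| 4 | 720 | 172 | 80 | 14 |
| 5 | 17,280 | 1,020 | 280 | 42 |
| 6 | 604,800 | 5,984 | 1,008 | 132 |
| 8 | 1,828,915,200 | 205,636 | 13,728 | 1,430 |

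## 4. Conclusions

The factorial number of labels in loop elimination comes from protecting completions that column generation does not need. With selective pricing, a CARP bound at least as strong as that of $(k,2)$-loop elimination can be computed with fewer than $4^k$ labels per state, and the base 4 is optimal under (∗). This label bound uses repeated sweeps. For a single sweep, and for the running time, we obtain the base $2e+\varepsilon$ up to polylogarithmic factors. Whether a single sweep can reach the base 4 remains open.

## Appendix A. Proofs

In expressions such as $\{w_{t+1},\dots,w_{t+r}\}$, terms beyond the end of the sequence are omitted.

### A.1. Proof of Proposition 1

The restricted master uses a subset of the $(k_1,k_2)$-loop-free routes, which gives the first inequality. By Definition 1, no reference route has negative reduced cost. The dual solution, of value $LB$, is therefore feasible for the dual of the master over the reference routes. Weak duality gives the second inequality. □

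### A.2. Proof of Lemma 1

Identify tasks with distinct elements of a sufficiently large prime field. Pad $X_i$ and $Z_i$ to sizes $x_i$ and $z_i$ from two disjoint reserves of dummy elements. The Vandermonde determinant of these $x_i+z_i$ elements is nonzero exactly when $X_i\cap Z_i=\emptyset$. Laplace expansion writes it as an inner product of two vectors of dimension $\binom{x_i+z_i}{x_i}$, one depending on $X_i$ and the other on $Z_i$. Taking tensor products, we obtain vectors of dimension $\Lambda$ such that a label $P$ avoids $Z$ exactly when $\langle\phi(P),\psi(Z)\rangle\ne0$.

Reject an offered label if its vector is spanned by those of listed labels of no greater cost. Otherwise insert it. If the listed vectors become dependent, delete a most expensive label in their unique circuit. This label is strictly more expensive than the new one, since the new one was not rejected.

The listed vectors stay independent, so there are at most $\Lambda$ of them. The vector of every offered label stays in the span of listed labels of no greater cost. If its product with $\psi(Z)$ is nonzero, the same holds for one of these labels. Each update is a Gaussian elimination.

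To close the lists, always extend a cheapest listed label that has not yet been extended. Later offers are at least as expensive, so an extended label is never deleted. Hence at most $\Lambda$ labels are extended per node. Keep the nodes in a Fibonacci heap, keyed by their cheapest unextended label. An offer can only insert a node or decrease its key, and there are at most $\Lambda n$ minimum extractions. □

### A.3. Proof of Theorem 1

Summing the list sizes over the phases gives $\lambda(k_1)\lambda(k_2)$, and

$$\lambda(k)\le\sum_{j=0}^{2r}\binom{2r}{j}4^{r-j}=4^r(5/4)^{2r}=6.25^r.$$

The running time follows from Lemma 1. Only $(k_1,k_2)$-loop-free paths are created.

Fix a reference route and a prefix of it. For either task set, let $w$ be the task sequence of the route, $t$ the number of tasks in the prefix, and $j=t\bmod r$. Put

$$Z^{\rm old}=\{w_{t+1},\dots,w_{t-j+r}\},\qquad Z^{\rm new}=\{w_{t+1},\dots,w_{t-j+2r}\}.$$

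We claim that the final list for the state and phases of the prefix contains a label that costs no more than the prefix and avoids these sets, for both task sets. Applied to the whole route, this proves the theorem.

The claim holds for the empty prefix by Lemma 1. For the induction step, the same lemma shows that it suffices to exhibit a suitable offered label. We extend the label given by the claim along the next arc of the route. Nothing changes for a task set from which this arc has no task.

Otherwise the arc carries $a=w_{t+1}$, which lies in both $Z^{\rm old}$ and $Z^{\rm new}$. Hence $a$ is not among the last $r$ tasks of the label, and the extension is $k$-loop-free. Since $w$ is $2r$-loop-free, $X^{\rm new}\cup\{a\}$ is disjoint from $\{w_{t+2},\dots,w_{t-j+2r}\}$.

If $j+1<r$, these two sets are the next $X^{\rm new}$ and $Z^{\rm new}$, while $X^{\rm old}$ and $Z^{\rm old}$ only shrink. If $j+1=r$, they are the next $X^{\rm old}$ and $Z^{\rm old}$, and the next $X^{\rm new}$ is empty. In both cases the extension is offered and avoids the required sets. □

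### A.4. Proof of Theorem 2

A *scheme* for one task set consists of a set $\Sigma$ of signatures, some of them *initial*, a relation "the task sequence $u$ *fits* $\sigma$", and a rule that lists the *successors* of $(\sigma,u,a)$ for a task $a$. The rule reads only the last $2r$ tasks of $u$, where $r=k-1$. The empty sequence fits every initial signature. If $u$ fits $\sigma$, then $ua$ fits every successor of $(\sigma,u,a)$.

**Lemma 2.** *For every $\varepsilon>0$ there is a constant $c$ such that, for all $k$ and $m$, some scheme has the following properties.*

1. *It has at most $c(2e+\varepsilon)^k(\log m)^c$ signatures. Successors are listed in time $\Delta=c(1+\varepsilon)^k(\log m)^c$, after preprocessing in time $O(\Delta m)$.*
2. *For every $2r$-loop-free sequence $w_1,\dots,w_L$ there are sets $\Sigma_0,\dots,\Sigma_L\subseteq\Sigma$, where $\Sigma_0$ contains an initial signature, such that the following holds. If $t<L$ and $u$ fits $\sigma\in\Sigma_t$, then $w_{t+1}$ is not among the last $r$ tasks of $u$, and some successor of $(\sigma,u,w_{t+1})$ lies in $\Sigma_{t+1}$.*

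We first deduce the theorem. Take one scheme for each task set and keep a cheapest label for each state and pair of signatures. Start with the empty path under all initial pairs. For $q=0,\dots,C$, run Dijkstra's algorithm on the deadheading arcs once per signature pair. Then offer each loop-free extension along a service arc, within the capacity, under all pairs of successors. A signature is unchanged if the arc has no task from its set.

Every stored label fits its signatures. By property 2 and induction along a reference route, each prefix is matched by a stored label with the same state, no greater cost, and signatures in the respective sets $\Sigma_t$. Replacing this label by a cheaper one with the same signatures is harmless, because property 2 holds for every fitting sequence. Thus the algorithm is selective. Its running time is $O(|\Sigma^1||\Sigma^2|\Delta_1\Delta_2\,C\,D(n,m))$, and rescaling $\varepsilon$ gives the theorem.

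**Proof of Lemma 2.** Fix an integer $H\ge3$, large in terms of $\varepsilon$.

*Small $r$.* Suppose that $r<20H^8$. A signature is a tuple $(Y_1,\dots,Y_r)$ of members of $\mathcal F(1,r)\cup\{\emptyset\}$, initially all empty. A sequence fits if its $i$th last task, when it exists, lies in $Y_i$. The successors are the signatures $(Y,Y_1,\dots,Y_{r-1})$ with $a\in Y$.

Let $\Sigma_t$ consist of the signatures in which each $Y_i$ misses $w_{t+1},\dots,w_{t+r+1-i}$. Choosing $Y$ to separate $w_{t+1}$ from the next $r$ tasks proves property 2. Property 1 holds because $r$ is bounded. From now on let $r\ge20H^8$.

*Step 1: bins and stops.* Put position $i\in\mathbb Z$ into *bin* $\beta(i)=\lceil iH/r\rceil$. Then $\beta(i+r)=\beta(i)+H$, and each bin has between $2H$ and $\ell=\lceil r/H\rceil$ positions. Let $J=H-1$ and $T=JH$. For $f\ge-1$, *epoch* $f$ consists of the bins $fT,\dots,fT+T-1$.

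Suppose that functions $h_f$ from the tasks to $\{0,\dots,J-1\}$ are given. For a task $a$, put $s=h_f(a)$ and $s'=(h_{f+1}(a)-s)\bmod J$. The *stops* of $a$ in epoch $f$ are those terms of the sequence

$$fT+s+\mu J+\min(\mu,s'),\qquad\mu=0,1,2,\dots,$$

that lie in the epoch. The term with $\mu=s'$ does, since $s+s'H<T$. From there on the terms advance by $J$ and are congruent to $h_{f+1}(a)$ modulo $J$. The first term beyond the epoch is therefore the first stop of the next epoch. Thus consecutive stops always differ by $J$ or $H$.

Let $S_g$ be the set of tasks with a stop at bin $g$. The *deadline* of a task $a$ at position $i$ is the least $g\ge\beta(i)$ with $a\in S_g$. It is at most $\beta(i)+H-1$.

If $h_f(a)$ and $h_{f+1}(a)$ are independent and uniform, then so are $s$ and $s'$. Given $s'$, at most one value of $s$ makes a given bin $g$ of epoch $f$ a stop. Hence $a\in S_g$ has a probability $\pi_g\le1/J$ that does not depend on $a$.

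*Step 2: balanced hash functions.* Put $\delta=1/(80H^7)$ and number the tasks from 1. Choose $p$ uniformly among the first $\lceil2\delta^{-1}\log_2m\rceil$ primes above $4J/\delta$. Choose $\alpha_0,\alpha_1$ independently and uniformly modulo $p$. As in Carter and Wegman (1979), set

$$h(a)=((\alpha_1a+\alpha_0)\bmod p)\bmod J.$$

The family $\mathcal H$ of these functions has size $O_H(\log^4m)$. For $a\ne a'$, the prime divides $a-a'$ with probability at most $\delta/2$. Otherwise the two residues modulo $p$ are independent and uniform. Thus $(h(a),h(a'))$ is within total variation distance $\delta$ of uniform.

Let $\rho=\lceil\ell/J+\ell/H^2\rceil$. We claim that for every $2r$-loop-free $w$ one can choose all $h_f\in\mathcal H$ so that

$$|\{i:\beta(i)=b',\ w_i\in S_g\}|\le\rho\qquad\text{whenever } g-H<b'\le g+H. \tag{2}$$

Draw $h_f,h_{f+1}$ independently, and fix $b'$ and a bin $g$ of epoch $f$. The tasks of $w$ in bin $b'$ are distinct. Their indicators $\xi_i$ of $w_i\in S_g$ therefore satisfy $\mathbb E[(\xi_i-\pi_g)(\xi_j-\pi_g)]\le4\delta$ for $i\ne j$. So the second moment of $\sum_i(\xi_i-\pi_g)$ is at most $\ell+4\delta\ell^2$. A violation of (2) makes this sum exceed $\ell/H^2$, which has probability at most $H^4(1/\ell+4\delta)$.

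An epoch involves at most $2H^3$ pairs $(g,b')$, and $\ell\ge20H^7$. Hence it contains a violation with probability at most $1/5$.

Call $h$ *good for $f$* if, given $h_f=h$, this probability is below $1/2$. By Markov's inequality, a random $h$ fails to be good with probability at most $2/5$. Since $1/2+2/5<1$, every good $h_f$ has a partner $h_{f+1}$ that causes no violation in epoch $f$ and is good for $f+1$. Starting from a good $h_{-1}$ proves the claim.

*Step 3: signatures.* Number the tasks of $u$ so that the last has position $t$, and put $b=\beta(t+1)$. The tasks of $u$ in bins $b-H,\dots,b$ are *remembered*; there are at most $2r$ of them. Their deadlines lie among the *active* values $g=b-H,\dots,b+H-1$. The *rank* of an active $g$ is $y=g-b+H\in\{0,\dots,2H-1\}$. Define

$$x_y=\min(y+1,2H-y)\rho,\qquad z_y=(y+1)\rho,\qquad \mathcal F_y=\mathcal F(x_y,z_y)\cup\{\emptyset\},$$

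and $\mathcal F_{2H}=\{\emptyset\}$. A signature consists of:

- a clock $t\bmod Tr$;
- functions $h_f,h_{f+1},h_{f+2}\in\mathcal H$, where $f=\lfloor(b-H)/T\rfloor$;
- a table with an entry in $\{0,\dots,\ell\}$ for each remembered bin and each active deadline;
- a separator $Y_g\in\mathcal F_y\cup\mathcal F_{y+1}$ for each active $g$, where $y$ is its rank.

Since $T\ge2H$, the three functions determine $S_g$ for all active $g$. Indices are stored relative to $b$. Adding $Tr$ to $t$ shifts the bins by whole epochs, so the clock suffices to interpret them.

A sequence *fits* if the table counts its remembered tasks by bin and deadline, and every remembered task lies in the separator of its deadline. Initial signatures have clock 0, a zero table and empty separators.

The successors of $(\sigma,u,a)$ are the signatures that $ua$ fits, whose clock is advanced by one, and whose separators agree with those of $\sigma$ at all but at most two of the deadlines active in both. A newly active deadline must have the empty separator.

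*Step 4: property 2.* Fix $w$ and functions satisfying (2). Put

$$Z_g(t)=\{w_j:j>t,\ \beta(j)\le g+H\}\cap S_g.$$

Let $\nu$ be the number of positions of bin $b$ that precede $t+1$. Let $\Sigma_t$ consist of the signatures such that:

- (a) the clock and functions are those belonging to $t$, and the table is that of $w_1,\dots,w_t$;
- (b) $Y_g\cap Z_g(t)=\emptyset$ for every active $g$;
- (c) $Y_g\in\mathcal F_y$ whenever $g$ has rank $y<\nu$.

The set $\Sigma_0$ contains an initial signature. Let $u$ fit $\sigma\in\Sigma_t$ and put $a=w_{t+1}$. If $a$ were among the last $r$ tasks of $u$, it would be remembered, with a deadline $g\ge b-H$. Then $a\in Y_g\cap Z_g(t)$, contradicting (b).

Let $g^*$ be the deadline of $a$ at position $t+1$. Let $X_g$ consist of the remembered tasks of $u$ with deadline $g$, together with $a$ if $g=g^*$. Then $X_g\cap Z_g(t+1)=\emptyset$. For the tasks of $u$ this follows from (b). For $a$, note that $\beta(j)\le g^*+H<b+2H$ implies $j<t+1+2r$, and $w$ is $2r$-loop-free.

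The tasks in $X_g$ come from the bins between $\max(b-H,g-H+1)$ and $\min(b,g)$. There are at most $\min(y+1,2H-y)$ such bins, so (a) and (2) give $|X_g|\le x_y$. The tasks in $Z_g(t+1)$ come from the $y+1$ bins $b,\dots,g+H$, so $|Z_g(t+1)|\le z_y$.

For $g=g^*$, and for the deadline of rank $\nu$ if $\nu<2H$, replace $Y_g$ by a member of $\mathcal F_y$ that contains $X_g$ and misses $Z_g(t+1)$. Update the clock, functions and table according to (a).

If $t+2$ lies in bin $b$, this gives a successor in $\Sigma_{t+1}$. Otherwise $\nu+1\ge2H$, so every separator now lies in the family of its own rank. It remains admissible when all ranks drop by one. The deadline $b-H$ becomes inactive, and its tasks, all in bin $b-H$, cease to be remembered. The newly active deadline $b+H$ has no tasks and receives $\emptyset$. Condition (c) is void at the start of a bin, so we again have a successor in $\Sigma_{t+1}$.

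*Step 5: property 1.* Put $B_y=\binom{x_y+z_y}{x_y}$ and $B_{2H}=1$. Then

$$\prod_{y=0}^{H-1}B_y\le\prod_{i=1}^H4^{i\rho}=2^{H(H+1)\rho}.$$

Let $\eta(x)=-x\ln x-(1-x)\ln(1-x)$. This function is symmetric and concave, with integral $1/2$ over $[0,1]$. The trapezoid rule therefore gives $\sum_{i=1}^H\eta(i/(2H+1))\le(2H+1)/4$. Using $\binom Mi\le e^{M\eta(i/M)}$, we obtain

$$\prod_{y=H}^{2H-1}B_y=\prod_{i=1}^H\binom{(2H+1)\rho}{i\rho}\le e^{(2H+1)^2\rho/4}.$$

We have $\rho=(1+O(1/H))\,r/H^2$ with an absolute implied constant. Hence $\prod_yB_y\le(2e)^re^{O(r/H)}$.

The sequence $B_y$ increases up to $y=H$ and then decreases. Moreover, $B_H\le2^{(2H+1)\rho}=e^{O(r/H)}$. Thus

$$\prod_{y=0}^{2H-1}\max(B_y,B_{y+1})\le B_H\prod_{y=0}^{2H-1}B_y\le(2e)^re^{O(r/H)}.$$

For fixed $H$, the clocks and tables contribute a factor polynomial in $r$. Together with (1), this yields

$$|\Sigma|\le(2e)^re^{O(r/H)}\,2^{o(r)}(\log m)^{2H+12}.$$

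A successor is specified by three hash functions and at most two changed separators, because its table is then determined by $ua$. So there are at most $e^{O(r/H)}2^{o(r)}(\log m)^{14}$ candidates, each checked in time polynomial in $r$. Preprocessing consists of tabulating $\mathcal H$ and the families $\mathcal F_y$. Taking $H$ large enough proves property 1. □

### A.5. Proof of Theorem 3

A permanent list has at most $2\binom{2r}{r}$ labels, and a temporary list has at most $2\binom{2r}{j}\le2\binom{2r}{r}$. This gives the label bound. Each load takes part in $O(\log(2C))$ calls, so Lemma 1 and (1) give the time bound.

The permanent lists of load $q$ do not change after Solve$(\{q\})$. A label stores the service arcs of its current block and a pointer to its permanent predecessor. Routes are recovered by joining these arcs with shortest deadheading paths. In step 3(b), the lists of smaller load still have level $j-1$, because loads are treated in decreasing order. Only $(k,2)$-loop-free paths are created.

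Fix a reference route with $\mathcal T^1$-sequence $w$. We claim that every prefix with $t\equiv0\pmod r$ services is matched by a final permanent label with the same state and no greater cost. This label avoids $\{w_{t+1},\dots,w_{t+r}\}$ and the next $\mathcal T^2$-task of the route. For $t=0$ the claim follows from Lemma 1.

Take the longest prefix with $t$ services. Let $q$ be its load and $P$ its matching label. If the prefix is the whole route, we are done. Otherwise let $q'>q$ be the load of the route after its next block, which may be incomplete. Some call has $q\in I^-$ and $q'\in I^+$, and $P$ is available in step 3 of that call. Consider a separator $Y$ that contains the last block of $P$ and misses $w_{t+1},\dots,w_{t+r}$.

We follow the route arc by arc. Each prefix with $t+j$ services reached in this way is matched by a temporary label of level $j$ that avoids $\{w_{t+j+1},\dots,w_{t+2r}\}$ and the next $\mathcal T^2$-task. Step 3(a) establishes this at the start, and closing the lists preserves it along deadheading arcs.

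Consider a service arc with task $a=w_{t+j+1}$, where $j<r$. Then $a\notin Y$, whereas the preceding block of every temporary label lies in $Y$. By the invariant, $a$ also differs from the $j$ new tasks of the matching label. Any $\mathcal T^2$-task of the arc differs from the label's last one. So the extension is offered. It avoids the required sets because the route is $(2r,2)$-loop-free, and Lemma 1 preserves the invariant.

If the block is incomplete, this produces a route that costs no more than the reference route. Otherwise step 3(c) and Solve$(\{q'\})$ establish the claim for $t+r$. □

### A.6. Proof of Theorem 4

Let $r=k-1$. Take the path with nodes $0,\dots,2r$, depot 0, capacity $2r$ and $v=2r$. For $x=1,\dots,2r$, edge $x$ joins $x-1$ and $x$. It has demand 1, deadheading cost 1 and service cost $1-2^{-x}/r$ in both directions.

For $U\subseteq\{1,\dots,2r\}$, let $P_U$ go straight from 0 to $v$ and service exactly $U$. For $|U|=r$, let $Q_U$ deadhead from $v$ to 0, go straight to $v$ servicing the complement of $U$, and deadhead back. Then $(P_U,Q_U)$ is an elementary route.

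Call such a set $U$ a *ballot set* if, for every $x\notin U$, at least half of $1,\dots,x-1$ belong to $U$. Read members as up-steps and non-members as down-steps. The ballot sets become the balanced walks of length $2r$ that never go below $-1$. Adding an initial up-step and a final down-step gives exactly the Dyck paths of length $2k$. Hence there are $\mathrm{Cat}_k$ ballot sets.

Let $U$ be a ballot set, and let $P'$ be the path that (∗) provides for $(P_U,Q_U)$. By the capacity constraint, $P'$ has at most $r$ services. Its cost is therefore at least its number of arcs minus $1/2$. Since $P_U$ costs less than $2r$, the path $P'$ has exactly $2r$ arcs. So $P'=P_{U'}$ with $|U'|\le r$.

Suppose that $U'\ne U$, and let $x$ be the least element of their symmetric difference. The cost condition gives $\sum_{y\in U'}2^{-y}\ge\sum_{y\in U}2^{-y}$, so $x\in U'\setminus U$. Thus both $P'$ and $Q_U$ service edge $x$. With $i=|U\cap\{1,\dots,x-1\}|$, the number of services strictly between these two is

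$$(|U'|-i-1)+(x-1-i)\le r-1,$$

because $x-1\le2i$. This contradicts $k$-loop-freeness. Hence $\mathcal L$ contains $P_U$ for every ballot set $U$, and all these paths have state $(v,r)$. Finally,

$$\frac{4\binom{2k-2}{k-1}}{\mathrm{Cat}_k}=\frac{2k(k+1)}{2k-1}\le2k.\qquad\square$$
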